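# Terminal behavior of dynamic optimal mean-variance wealth under unspanned volatility and interest rate risks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks where a dynamic optimal (continuously re-optimizing) mean-variance investor ends up when the target cannot be replicated. The market has a Vasicek interest rate and a Cox-Ingersoll-Ross (CIR) volatility factor satisfying the Feller condition. The mean constraint is an equality, and the Riccati equation of the model is assumed not to explode. When a bond is traded, wealth converges in probability to every square-integrable target, and almost every path either converges to the target or oscillates between $-\infty$ and $+\infty$. We give a series test in the unspanned volatility $\nu$ of the target, which is always sufficient for convergence and is necessary under either of two regularity conditions. Where $|\nu_t|$ is positive and varies slowly on the time scale $(T-t)^2$, the test reads $\int^T|\nu_t|(T-t)^{-1}dt<\infty$, and the normalized gap is asymptotically Cauchy. For example, a target consisting of a call on the factor is reached exactly when the call expires out of the money. When no bond is traded and the stock is uncorrelated with the rate, a positive constant target is still reached, but the known upper bound on wealth is crossed infinitely often.

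**Keywords** Mean-variance portfolio selection · Dynamic optimality · Unspanned risk · Integral test · Cauchy distribution

**JEL Classification** G11 · C61

## 1 Introduction

The continuous-time mean-variance strategy of Zhou and Li (2000) is optimal only from the viewpoint of the initial date. One response is to look for an equilibrium among successive selves, as in Basak and Chabakauri (2010). Another is the dynamic optimality of Pedersen and Peskir (2017), under which the investor solves the problem afresh at every instant and uses the first action of each plan. Menoncin and Vigna (2020) applied this rule to pension schemes, and van Staden et al. (2021) compared its terminal distribution with those of other rules. Chen and Zhou (2022) derived it from discrete re-optimization for targets proportional to current wealth. Zhang (2021) computed it under 3/2 volatility, and Zhang (2022) in a market with a Vasicek rate and a CIR factor.

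When the target stays fixed, the feedback coefficient of this rule grows like $1/(T-t)$. In the Black-Scholes market, the wealth process of Pedersen and Peskir (2017) then reaches the target in the manner of a doubling strategy; see also Pedersen and Peskir (2018). The wealth process in Zhang (2022, Theorem 4.3) has the same structure. Its distance from the discounted target is a stochastic exponential, so wealth that starts below the discounted target stays below it.

This structure has a specific cause. Although that market is incomplete, its bond replicates the constant target. If the bond is removed, or if the target depends on volatility, new noise enters the gap while the feedback is trying to close it. Does the investor still arrive at the target? To our knowledge this has not been studied. Under Assumption 2.1 below, our contributions are as follows.

1. With the bond, wealth converges in probability to any square-integrable target. Paths that do not converge are unbounded in both directions, and an explicit series condition excludes them (Theorem 4.1).
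2. The condition is also necessary if the terms of the series are comparable to a deterministic sequence, or if the unspanned volatility varies slowly. In the latter case we obtain a Cauchy limit and an exact rate for large excursions (Theorem 4.2).
3. The two risks of the model act differently. Nonzero sensitivity to the terminal value of the volatility factor destroys convergence, however small it is (Corollary 4.3). Unhedged interest rate risk does not, at least when the stock and the rate are uncorrelated (Theorem 4.4).

These results use the equality constraint of Zhang (2022). With the bond and an inequality constraint, the rule instead superreplicates every square-integrable target (Proposition 4.5).

Several ingredients come from earlier work. The static solutions in Sect. 3.1 are instances of mean-variance hedging (Gouriéroux et al. 1998; Černý and Kallsen 2007, 2008), and we verify them for completeness. Dudley (1977) and Émery et al. (1983) showed that some stochastic integral attains any given random variable, even in a larger filtration. Here the integrand is prescribed by the investor's problem, and it may fail to do so. Cauchy laws are known to arise from combined additive and multiplicative noise (see Dunlap and Mukherjee 2024), and the hyperbolic sine substitution is associated with Bougerol (1983). Counting spikes by Brownian local time is an idea we take from Bauer and Bernard (2017), who treat strong-noise limits of time-homogeneous diffusions. Series tests for deterministic fading noise under a stabilizing drift appear in Appleby et al. (2013). In our problem the stabilization comes from the noise itself, and the coefficients are general adapted processes.

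Section 2 sets up the problem. Section 3 derives the strategies and analyzes an auxiliary martingale. Section 4 contains the main results, Sect. 5 evaluates their constants, and Sect. 6 concludes.

## 2 Formulation of the problem

Let $W=(W^0,W^1,W^2)$ be a standard Brownian motion on $[0,T]$ under $\mathbb P$, with augmented filtration $(\mathcal F_t)$ and $\mathcal F=\mathcal F_T$. We write $E_t$ for conditional expectation and $\tau=T-t$. Constants in pathwise $O(\cdot)$ terms may be random.

### 2.1 Financial market

We use the market of Zhang (2022):

$$
\begin{aligned}
dr_t&=(a-br_t)dt-\sigma_r dW^0_t,\\
d\alpha_t&=\kappa(\theta-\alpha_t)dt+\sigma_\alpha\sqrt{\alpha_t}\,(\rho\,dW^1_t+\bar\rho\,dW^2_t),\\
dS^1_t/S^1_t&=r_tdt+\eta_r\sigma_r(dW^0_t+\lambda_rdt)+\sigma(t,\alpha_t)(dW^1_t+\lambda\sqrt{\alpha_t}\,dt).
\end{aligned}
$$

Here $b,\sigma_r,\kappa,\theta,\sigma_\alpha,\alpha_0>0$, $\lambda\ne0$, $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$. The Feller condition $2\kappa\theta\ge\sigma_\alpha^2$ keeps $\alpha$ positive. The function $\sigma$ is continuous and nowhere zero, which covers the Heston, 3/2 and 4/2 models.

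Put $\varsigma(t)=\sigma_r(1-e^{-b\tau})/b$. The price $D$ of the bond maturing at $T$ and the expected growth factor of cash, $\Pi_t=E_t\exp\int_t^Tr_sds$, satisfy $D_T=\Pi_T=1$ and

$$
dD_t/D_t=r_tdt+\varsigma(dW^0_t+\lambda_rdt),\qquad d\Pi_t/\Pi_t=-r_tdt-\varsigma\,dW^0_t. \tag{1}
$$

A self-financing portfolio with risk exposures $v^0,v^1$ has wealth

$$
dX_t=r_tX_tdt+v^0_t(dW^0_t+\lambda_rdt)+v^1_t(dW^1_t+\lambda\sqrt{\alpha_t}\,dt),\qquad X_0=x_0\in\mathbb R.
$$

We consider two ways in which the target $\xi$ can fail to be replicable.

**Case I (bond traded).** Both exposures are free, and $\xi\in L^2(\mathbb P)$ may be random, for instance a liability plus a desired surplus. Set $\hat X=X/D$ and $\vartheta(t)=\lambda_r-\varsigma(t)$.

**Case II (no bond).** Only cash and stock are traded and $\eta_r=0$, so $v^0=0$. The target $\xi$ is a positive constant. Set $\hat X=X\Pi$ and $\vartheta=0$.

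In both cases $\hat X_T=X_T$. With $d\tilde W^0=dW^0+\vartheta\,dt$ and $d\tilde W^1=dW^1+\lambda\sqrt\alpha\,dt$, Itô's formula gives

$$
\text{I: }\ d\hat X=u^0d\tilde W^0+u^1d\tilde W^1,\qquad\qquad \text{II: }\ d\hat X=u\,d\tilde W^1-\varsigma\hat X\,d\tilde W^0 .
$$

The control is $u=(v^0-\varsigma X,\,v^1,\,0)/D$ in Case I and $u=\Pi v^1$ in Case II.

### 2.2 Optimization problems

The following is in force throughout.

**Assumption 2.1** The solution of
$$\beta'=(\kappa+2\rho\sigma_\alpha\lambda)\beta+(\rho^2-\tfrac12)\sigma_\alpha^2\beta^2+\lambda^2,\qquad\beta(T)=0,$$
is finite on $[0,T]$.

This holds for every $T$ if $\rho^2\le1/2$. We do not need the smallness conditions of Zhang (2022, Assumption 3.4). Since $\beta'>0$ at any zero of $\beta$, we have $\beta<0$ on $[0,T)$. Define

$$
L_t=\exp\Big\{\beta(t)\alpha_t+\int_t^T(\kappa\theta\beta-\vartheta^2)ds\Big\},\qquad \Theta_t=\sqrt{\vartheta(t)^2+\lambda^2\alpha_t},\qquad\Theta=\Theta_T.
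$$

Thus $0<L_t<1$ for $t<T$, and $\Theta$ is the maximal instantaneous Sharpe ratio at maturity.

**Definition 1** (*Admissible strategy*) A progressive, pathwise square-integrable control on $[t,T]$ is admissible if $\operatorname{ess\,sup}_SE_t[L_S\hat X_S^2]<\infty$ a.s., where $S$ runs over stopping times in $[t,T]$.

By Hölder's inequality, this class contains the admissible strategies of Zhang (2022).

**Definition 2** The static problem at time $t<T$, given current wealth, is

$$
\min\ \operatorname{Var}_t(X_T-\xi)\quad\text{over admissible strategies with}\quad E_t[X_T-\xi]=0. \tag{2}
$$

Its solution will be a feedback rule that depends on the starting point only through a Lagrange multiplier.

**Definition 3** (*Dynamic optimality*) The dynamic optimal strategy applies, at each $t<T$, the optimal feedback of (2) with the multiplier computed from the time and wealth at $t$. Its wealth is denoted by $X^d$.

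This is the construction of Pedersen and Peskir (2017) and Zhang (2022, Remark 3).

## 3 Dynamic optimal strategies and an auxiliary martingale

### 3.1 The strategies

Put $A=(\vartheta,(\lambda+\rho\sigma_\alpha\beta)\sqrt\alpha,0)$ and $\Gamma=\sigma_\alpha\beta\sqrt\alpha\,(0,\rho,\bar\rho)$, with components numbered $0,1,2$. The Riccati equation gives

$$
dL=L(|A|^2dt+\Gamma\cdot dW),\qquad |A_t|\to\Theta,\qquad 1-L_t\sim\Theta^2\tau\quad(t\uparrow T). \tag{3}
$$

Let $Z=\mathcal E(\int(\Gamma-A)\cdot dW)$ and $\tilde W=W+\int(A-\Gamma)dt$, whose first two components are those already defined. The symbol $\doteq$ means equality up to a $\mathbb P$-local martingale.

**Lemma 3.1**

*(i) $Z$ and $Z^2/L$ are martingales. In particular, $\tilde W$ is a Brownian motion under $d\mathbb Q=Z_Td\mathbb P$.*

*(ii) If $dY=y\cdot d\tilde W$, then*
$$
d(LY)\doteq LA\cdot(y+AY)dt,\qquad d(LY^2)\doteq L|y+AY|^2dt. \tag{4}
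$$

*(iii) For such a process on $[t,T]$, $\operatorname{ess\,sup}_SE_t[L_SY_S^2]<\infty$ if and only if $E_tY_T^2<\infty$ and $Y_s=E_s^{\mathbb Q}Y_T$ for all $s$. In that case $L_SY_S^2\le E_SY_T^2$.*

**Proof** See Appendix A.1. □

In Case I, martingale representation gives

$$
H_t:=E^{\mathbb Q}_t\xi=H_0+\int_0^t\zeta\cdot d\tilde W+\int_0^t\nu\,d\tilde W^2,\qquad\zeta=(\zeta^0,\zeta^1,0).
$$

We fix a progressive version of $\nu$ and call it the *unspanned volatility* of the target.

**Proposition 3.2** *In Case I, the value of (2) is $\frac{L_t}{1-L_t}(\hat X_t-H_t)^2+E_t\int_t^TL\nu^2ds$. The dynamic optimal control is $u=\zeta-AK/(1-L)$, where the gap $K=X^d/D-H$ solves*

$$
dK=-\frac{K}{1-L}\,A\cdot d\tilde W-\nu\,d\tilde W^2,\qquad t<T. \tag{5}
$$

**Proof** See Appendix A.2. □

For constant $\xi$ we have $\zeta=0$ and $\nu=0$, and this is strategy (32) of Zhang (2022).

**Proposition 3.3** *In Case II, the gap $K=X^d\Pi-\xi$ solves*

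$$
dK=-(kK+q)\,d\tilde W^1-\varsigma(K+\xi)\,d\tilde W^0,\qquad t<T, \tag{6}
$$

*where the continuous adapted processes $k,q$ given in (A1) satisfy $\tau|k_t|\to1/\Theta$ and $q_t=O(\tau^3)$.*

**Proof** See Appendix A.3. □

### 3.2 The auxiliary martingale

In Case II define $\nu_t=\xi\sigma_r\tau$. In both cases, pass to the clock $s=1/\tau$, starting from an integer $s_0\ge1/T$. Put $\mathcal G_s=\mathcal F_{T-1/s}$ and $g_s=\Theta_t\tau|\nu_t|$. In this subsection and its proofs, $K$ is indexed by $s$ and expectations are under $\mathbb Q$.

**Lemma 3.4** *$K$ is a continuous local martingale and, almost surely,*

$$
d\langle K\rangle_s=c_s(K_s^2+g_s^2)ds,\qquad c_s\to c_\infty\in(0,\infty),\qquad\int_{s_0}^\infty g_s^2ds<\infty, \tag{7}
$$

*where $c\geq0$ is progressive with bounded paths and $c_\infty=\Theta^{-2}$.*

**Proof** Since $dt=\tau^2ds$, we have $\int g^2ds=\int\Theta_t^2\nu_t^2dt<\infty$. In Case I, $c$ is a convex combination of $\tau^2|A|^2/(1-L)^2$ and $\Theta_t^{-2}$, and (3) applies. In Case II, $d\langle K\rangle/dt$ is the squared length of $(kK,\varsigma\xi)+(q,\varsigma K)$. The second vector is $o(1)$ times the first in length, because $q/\varsigma\to0$ and $\varsigma/k\to0$. Finally, $\varsigma\sim\sigma_r\tau$. □

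The next two propositions use only (7). Write $g^{(n)}=(\int_n^{n+1}g_s^2ds)^{1/2}$. The notation $x_n\asymp y_n$ means $0<\liminf x_n/y_n\le\limsup x_n/y_n<\infty$.

**Proposition 3.5**

*(i) $K_s\to0$ in probability.*

*(ii) Almost surely, either $\langle K\rangle_\infty<\infty$ and $K_s\to0$, or $\limsup K_s=-\liminf K_s=\infty$.*

*(iii) The first alternative holds a.s. on $\{\sum g^{(n)}<\infty\}$.*

*(iv) If $d_n>0$ are deterministic and $\sum d_n=\infty$, the second holds a.s. on $\{g^{(n)}\asymp d_n\}$.*

**Proof** See Appendix A.4. □

Let $\mathcal C$ be a standard Cauchy variable independent of $\mathcal F$. We write "$U\Rightarrow\mathcal C$ on $G$" if
$$E[\Lambda1_G\varphi(U)]\to E[\Lambda1_G]\,E\varphi(\mathcal C)$$
for every integrable $\mathcal F$-measurable $\Lambda$ and every bounded continuous $\varphi$. This property is unchanged by an equivalent change of measure. It implies joint convergence in law with any fixed random variable.

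For $x\ne0$, let $N_s(x)$ count the excursions of $K$ from zero that have reached $x$ by time $s$.

**Proposition 3.6** *Let $\mathcal R_g$ be the event that $g_s>0$ for all large $s$ and $\sup_{0\le v\le1}|g_{s+v}/g_s-1|\to0$.*

*(i) Almost surely on $\mathcal R_g$, $K_s\to0$ if and only if $\int^\infty g_sds<\infty$. If the integral diverges, then $N_s(x)\sim\frac{c_\infty}{2\pi|x|}\int_{s_0}^sg_vdv$ for every $x\ne0$.*

*(ii) $K_s/g_s\Rightarrow\mathcal C$ on $\mathcal R_g$.*

**Proof** See Appendix A.5. □

## 4 Terminal behavior of the dynamic optimal wealth

We return to calendar time and to $\mathbb P$. For $n\ge s_0$, put
$$\nu^{(n)}=\Big(\int_{T-1/n}^{T-1/(n+1)}\nu_t^2dt\Big)^{1/2}.$$

**Theorem 4.1** *Suppose that Assumption 2.1 holds, and consider Case I with any $x_0\in\mathbb R$ and $\xi\in L^2(\mathbb P)$. Then $X^d_t\to\xi$ in probability as $t\uparrow T$. Almost surely, one of the following occurs:*

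* *(C) $X^d_t\to\xi$ and $\int_0^T|u_t|^2dt<\infty$;*
* *(O) $\limsup_{t\uparrow T}X^d_t=+\infty$ and $\liminf_{t\uparrow T}X^d_t=-\infty$.*

*Alternative (C) holds a.s. on $\{\sum\nu^{(n)}<\infty\}$. For any deterministic $d_n>0$ with $\sum d_n=\infty$, alternative (O) holds a.s. on $\{\nu^{(n)}\asymp d_n\}$.*

**Proof** We have $X^d=D(K+H)$, $D_t\to1$, $H_t\to\xi$ and $|u-\zeta|^2dt\le d\langle K\rangle$. Also $g^{(n)}=(\Theta+o(1))\nu^{(n)}$. Apply Proposition 3.5 and the equivalence of $\mathbb P$ and $\mathbb Q$. □

The second main result needs no deterministic comparison sequence. Let $\mathcal R$ be the event that $\nu_t\ne0$ for all $t<T$ close to $T$ and

$$
\sup_{t\le t'\le t+\tau^2}\big|\,|\nu_{t'}|/|\nu_t|-1\big|\to0\qquad(t\uparrow T).
$$

It contains every path on which $|\nu_t|$ is asymptotic to a positive multiple of $\tau^{p}(\log1/\tau)^{p'}$.

**Theorem 4.2** *In the setting of Theorem 4.1, almost surely on $\mathcal R$,*

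$$
X^d_t\to\xi\quad\Longleftrightarrow\quad\int_0^T\frac{|\nu_t|}{T-t}\,dt<\infty. \tag{8}
$$

*On the part of $\mathcal R$ where the integral diverges, (O) holds, and the number $N_t(x)$ of excursions of the gap that have reached $x\ne0$ by time $t$ satisfies*

$$
N_t(x)\sim\frac1{2\pi\Theta|x|}\int_0^t\frac{|\nu_v|}{T-v}\,dv\qquad\text{a.s.} \tag{9}
$$

*Whether or not the integral converges,*

$$
\frac{X^d_t-D_tH_t}{\Theta\,(T-t)\,|\nu_t|}\Rightarrow\mathcal C\quad\text{on }\mathcal R. \tag{10}
$$

**Proof** A unit of clock time starting at $t$ lasts $\tau^2/(1+\tau)$, so $\mathcal R\subset\mathcal R_g$. Moreover, $g_sds=\Theta_t|\nu_t|\tau^{-1}dt$ and $c_\infty=\Theta^{-2}$. Apply Proposition 3.6. □

**Remark 1** Every deterministic $\nu\in L^2[0,T]$ arises from the target $\xi=\int_0^T\nu\,d\tilde W^2$. For $\nu_t=(\log(e+1/\tau))^{-p}$, (C) holds a.s. if $p>1$ and (O) holds a.s. if $p\le1$. Thus it is not enough for the unspanned volatility to vanish at maturity.

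**Remark 2** For a constant target, Theorem 4.1 shows that the wealth in Zhang (2022, Theorem 4.3) converges to $\xi$ almost surely. None of this is an admissible arbitrage. If the dynamic optimal strategy is admissible on $[0,T]$, then $K_T=0$ and Lemma 3.1(iii) forces $K\equiv0$. This happens only when $\xi$ is replicable at cost $x_0$.

We next consider targets linked to volatility. In the Heston model, the integral below is the floating leg of a variance swap, up to a constant.

**Corollary 4.3** *In the setting of Theorem 4.1, let $\xi=f(\alpha_T)+\xi_1\int_0^T\alpha_tdt$, where $\xi_1\in\mathbb R$ and $f$ is Lipschitz and $C^2$ outside a finite set. Put $\Sigma=\bar\rho\sigma_\alpha\sqrt{\alpha_T}$.*

*(i) Almost surely, (C) holds on $\{f'(\alpha_T)=0\}$ and (O) holds on $\{f'(\alpha_T)\ne0\}$.*

*(ii) On the latter event,*
$$
\frac{X^d_t-D_tH_t}{\Theta\Sigma|f'(\alpha_T)|\,\tau}\Rightarrow\mathcal C,\qquad N_t(x)\sim\frac{\Sigma|f'(\alpha_T)|}{2\pi\Theta|x|}\log\frac1\tau\quad\text{a.s.}
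$$

*(iii) If $f$ is constant and $\xi_1\ne0$, then $(X^d_t-D_tH_t)/(\Theta\Sigma|\xi_1|\tau^2)\Rightarrow\mathcal C$.*

**Proof** See Appendix A.6. □

For instance, take $\xi=\xi_0+\delta(\alpha_T-\bar\alpha)^+$ with any $\delta\ne0$. The target is reached exactly when the call expires out of the money. When it expires in the money, every finite credit limit is breached before maturity.

The third main result describes what happens when the bond is removed.

**Theorem 4.4** *Suppose that Assumption 2.1 holds, and consider Case II with any $x_0\in\mathbb R$. Then $X^d_t\to\xi$ almost surely, and*

$$
\frac{X^d_t-\xi D_t}{(T-t)^2}\ \longrightarrow\ \xi\sigma_r\Big(\frac{\lambda_r}2+|\lambda|\sqrt{\alpha_T}\;\mathcal C\Big) \tag{11}
$$

*in law, jointly with any $\mathcal F$-measurable variable. Almost surely, $X^d_t-\xi D_t$ takes both signs in every left neighborhood of $T$. Moreover,*

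$$
\lim_{t\uparrow T}\mathbb P(X^d_t>\xi D_t)=\frac12+\frac1\pi E\arctan\frac{\lambda_r}{2|\lambda|\sqrt{\alpha_T}}. \tag{12}
$$

**Proof** Here $g_s\sim\Theta\xi\sigma_rs^{-2}$ with $\Theta=|\lambda|\sqrt{\alpha_T}$. Proposition 3.6 gives $K_t\to0$ a.s. and $K_t/(\Theta\xi\sigma_r\tau^2)\Rightarrow\mathcal C$. By (1),
$$\Pi_tD_t=\exp\Big\{-\int_t^T(\lambda_r\varsigma-\varsigma^2)ds\Big\}=1-\tfrac12\lambda_r\sigma_r\tau^2+O(\tau^3).$$
Since $X^d-\xi D=(K+\xi(1-\Pi D))/\Pi$, we obtain almost sure convergence, (11) and (12).

Suppose that $X^d-\xi D$ were eventually nonnegative, or eventually nonpositive, on an event of positive probability. Conditionally on that event, the limit in (11) would be carried by a half-line. This contradicts the independence of $\mathcal C$. □

With the bond and $x_0\le\xi D_0$, the probability in (12) is zero at all times (Zhang 2022, Theorem 4.3). Without the bond, its limit exceeds one half whenever $\lambda_r>0$.

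The equality in (2) makes the investor speculate to dispose of a surplus as well as to close a deficit. This is essential for (O).

**Proposition 4.5** *In the setting of Theorem 4.1, replace the constraint in (2) by $E_t[X_T-\xi]\ge0$. Then the dynamic optimal wealth converges almost surely to a finite limit that is at least $\xi$.*

**Proof** By Proposition 3.2, the least variance at expected surplus $\mu$ is $\frac{L_t}{1-L_t}(K_t-\mu)^2$ plus a term free of $\mu$. The best $\mu\ge0$ is $K_t^+$. Hence (5) holds with $K$ replaced by $K\wedge0$ on its right-hand side, and
$$\int_0^T1_{\{K>0\}}d\langle K\rangle\le\int_0^T\nu^2dt<\infty.$$
Under $\mathbb Q$, $K$ is a time-changed Brownian motion, and Brownian motion spends infinite time above zero. Therefore $\langle K\rangle_T<\infty$ and $K$ converges. By (3), $\int^T(K\wedge0)^2\tau^{-2}dt<\infty$, so the limit is nonnegative. □

## 5 Numerical analysis

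We evaluate the limiting formulas at the parameters of Zhang (2022): $\lambda_r=0.689$, $\lambda=2.234$, $\sigma_r=0.013$, $\sigma_\alpha=0.505$ and $\rho=-0.514$. Assumption 2.1 holds because $\rho^2<1/2$. We take $\alpha_T$ at its long-run mean $0.051$, and in Case II we set $\eta_r=0$.

| Target | Bond | Behavior at $T$ | Cauchy scale of the gap |
|---|---|---|---|
| $3+\alpha_T$ | traded | oscillates | $0.084\,\tau$ |
| $3+\int_0^T\alpha_tdt$ | traded | converges | $0.084\,\tau^2$ |
| $3$ | not traded | converges | $0.020\,\tau^2$ |

In the first row, $N_t(x)$ grows like $0.018\,|x|^{-1}\log(1/\tau)$. In the long run, each tenfold reduction of the remaining time brings about four further shortfalls of size $0.01$, while the typical gap shrinks tenfold. In the third row, the limiting conditional probability of being above the discounted target is $0.69$. These figures are asymptotic and do not indicate how early the limiting regime sets in.

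## 6 Conclusion

With a traded bond, dynamic optimality steers wealth to any square-integrable target in probability. Whether a path arrives depends on how fast the unspanned risk fades, and in the two regular classes of Theorems 4.1 and 4.2 the criterion is exact. Outside those classes we have proved only that the series condition is sufficient. The market without a bond and with $\eta_r\ne0$, where our explicit static solution is unavailable, also remains to be treated.

## Appendix A

We repeatedly use the following dichotomy (Revuz and Yor 1999, Proposition V.1.8). Almost surely, a continuous local martingale either has finite bracket and converges, or has infinite bracket and is unbounded both above and below.

### A.1 Proof of Lemma 3.1

(i) By (3), $Z^2/L=L_0^{-1}\mathcal E(\int(\Gamma-2A)\cdot dW)$. Both exponentials have integrands $(f_0,f_1\sqrt\alpha,f_2\sqrt\alpha)$ with bounded deterministic $f_i$. Stop such an exponential when $\alpha$ reaches $n$. Under the resulting probability measure, the drift of $\alpha$ is at most $\kappa\theta+C\alpha$, with $C$ independent of $n$. By Gronwall's and Markov's inequalities, stopping occurs before $T$ with probability $O(1/n)$ under that measure. Hence the unstopped exponential has mean one.

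(ii) This is Itô's formula with (3) and $d\tilde W=dW+(A-\Gamma)dt$.

(iii) By restricting to $\mathcal F_t$-events, we may assume the conditional bounds are uniform. Suppose that $\sqrt{L_S}\,Y_S$ is bounded in $L^2$. The family $Z_S^2/L_S$ is uniformly integrable by (i), so the Cauchy-Schwarz inequality makes $Z_SY_S$ uniformly integrable. Thus $Y$ is a $\mathbb Q$-martingale, and $Y_T\in L^2$ because $L_T=1$. Conversely, Bayes' rule gives
$$Y_S^2\le Z_S^{-2}E_S[Z_T^2]\,E_S[Y_T^2]=E_S[Y_T^2]/L_S.\qquad\square$$

### A.2 Proof of Proposition 3.2

Let $\gamma$ be $\mathcal F_t$-measurable and put $Y=\hat X-H+\gamma$. For an admissible strategy, Lemma 3.1(iii) supplies the conditional uniform integrability needed to remove localization in (4). Therefore

$$
E_tY_T^2=L_tY_t^2+E_t\int_t^TL\big(|u-\zeta+AY|^2+\nu^2\big)ds.
$$

Taking $u=0$ shows that $E_t\int_t^TL\nu^2ds<\infty$.

The feedback $u=\zeta-AY$ gives a linear equation for $Y$, with $d(LY^2)\doteq L\nu^2ds$. It is admissible by Fatou's lemma, so it is the unique minimizer of $E_tY_T^2$. Under this feedback $d(LY)\doteq0$. Since $|LY|\le1+LY^2$, it follows that $E_tY_T=L_tY_t$.

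The constraint is $E_tY_T=\gamma$, and it is met when
$$\gamma=\frac{L_t(\hat X_t-H_t)}{1-L_t},\qquad Y_t=\frac{\hat X_t-H_t}{1-L_t}.$$
Every strategy satisfying the constraint has variance $E_tY_T^2-\gamma^2$, so this feedback solves (2) with the stated value. Evaluating it at its starting time gives (5). This linear equation has a unique solution on $[0,T)$. □

### A.3 Proof of Proposition 3.3

Put $w(t)=\exp(-\int_t^T\varsigma^2ds)$ and $Y=\hat X-\gamma w$. Using (4) and $w'=\varsigma^2w$, we obtain

$$
d(LY^2/w)\doteq\big[(L/w)(u+A^1Y)^2+\gamma^2Lw'\big]dt,\qquad d(LY)\doteq\big[LA^1(u+A^1Y)-\gamma Lw'\big]dt.
$$

As in A.2, the feedback $u=-A^1Y$ is admissible and uniquely minimizes $E_t(X_T-\gamma)^2$. It satisfies $E_tY_T=L_tY_t-\gamma E_t\int_t^TLw'ds$. Define
$$J_t=E_t\int_t^T(1-L_s)w'(s)ds,\qquad U_t=w(t)(1-L_t)+J_t>0.$$
The constraint $E_tY_T=\xi-\gamma$ becomes $\gamma U_t=\xi-L_t\hat X_t$. This gives $Y_t=[(w+J_t)(\hat X_t-\xi)+\xi J_t]/U_t$, and hence (6) with

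$$
k=A^1(w+J)/U,\qquad q=\xi A^1J/U. \tag{A1}
$$

By (3), $1-L$ is a bounded supermartingale, so $0\le J\le(1-w)(1-L)$. Thus $w(1-L)\le U\le1-L$ and $J/U\le(1-w)/w=O(\tau^3)$. The limits follow from (3). □

### A.4 Proof of Proposition 3.5

For $p\in\{1/4,1/2\}$, put $V_p(z)=(1+z^2)^{p/2}$. Then $V_p''=p(1+z^2)^{p/2-2}(1-(1-p)z^2)$. Since $p(1-p)/2>1/12$, there is a constant $C$ with

$$
\max\{\tfrac12z^2V_p'',\ \tfrac12(1+z^2)V_p''\}\le C-\tfrac1{12}V_p,\qquad V_p''\le1,\qquad\sqrt{1+z^2}\,|V_p'|\le V_p. \tag{A2}
$$

Let $\ell$ be the local time of $K$ at zero, so that $d|K|=\operatorname{sgn}(K)dK+d\ell$. In the Dambis-Dubins-Schwarz representation, $\ell$ is Brownian local time evaluated at $\langle K\rangle$. Hence $\ell_\infty<\infty$ if and only if $\langle K\rangle_\infty<\infty$.

**(i)** Fix an integer $m\ge s_0$ and a stopping time $S\ge m$ such that $c\in[1/m,m]$ on $[m,S)$. Put $\mu=1/(12m)$ and $F_\delta(x)=(x^2+\delta^2)^{1/4}$. By (A2) and scaling, the drift of $F_\delta(K)$ on $[m,S)$ is at most
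$$-\mu F_\delta(K)+Cm\sqrt\delta+m\delta^{-3/2}g^2.$$
Apply Itô's formula to $e^{\mu s}F_\delta(K_s)$ stopped at $S$, and use Fatou's lemma. For $m\le n\le s$ this gives

$$
\begin{aligned}
E[|K_s|^{1/2}1_{\{s<S\}}\mid\mathcal G_n]\le{}& e^{-\mu(s-n)}|K_n|^{1/2}1_{\{n<S\}}+C_m\sqrt\delta\\
&+m\delta^{-3/2}E\Big[\int_n^se^{-\mu(s-v)}g_v^21_{\{v<S\}}dv\,\Big|\,\mathcal G_n\Big].
\end{aligned}\tag{A3}
$$

Take $n=m$, and let $S$ be the first time after $m$ at which $c\notin[1/m,m]$ or $\int_m^sg^2dv\ge1$. The last term tends to zero as $s\to\infty$ by dominated convergence. Since $\delta$ is arbitrary, $K_s1_{\{S=\infty\}}\to0$ in probability. Finally, $\mathbb Q(S=\infty)\to1$ as $m\to\infty$.

**(ii)** If $\langle K\rangle_\infty<\infty$, then $K$ converges and $\int^\infty K^2ds<\infty$, so the limit is zero. The rest is the dichotomy.

**(iii)** Define a positive adapted process $\epsilon$ by

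$$
(\epsilon^2)'=g^2-\epsilon^2,\qquad\epsilon_{s_0}=1. \tag{A4}
$$

Its paths are bounded, $\int\epsilon^2ds\le1+\int g^2ds<\infty$, and
$$\epsilon_s\le e^{(s_0-s)/2}+\sum_{s_0\le n\le s}e^{(n+1-s)/2}g^{(n)}.$$
On $\{\sum g^{(n)}<\infty\}$, therefore, $\int^\infty\epsilon\,ds<\infty$. Since $g^2/\epsilon=2\epsilon'+\epsilon$, also $\int^\infty g^2/\epsilon\,ds<\infty$ there.

The positive process $\Phi=(K^2+\epsilon^2)^{1/2}$ has drift

$$
\frac{c\,\epsilon^2(K^2+g^2)}{2\Phi^3}+\frac{g^2-\epsilon^2}{2\Phi}\le\frac c2\Big(\epsilon+\frac{g^2}\epsilon\Big)+\frac{g^2}{2\epsilon}.
$$

The right-hand side is integrable on our event. The martingale part of $\Phi$ is thus bounded below there, and so it converges. Hence $\Phi$ and $K$ are bounded, which excludes the second alternative.

**(iv)** Let $S$ be the first time $s\ge m$ at which one of the following occurs, for some integer $n\ge m$:

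* $c_s\notin[1/m,m]$;
* $s\in[n,n+1]$ and $\int_n^sg^2dv>m^2d_n^2$;
* $s=n+1$ and $g^{(n)}<d_n/m$.

On $\{g^{(n)}\asymp d_n\}$ we have $S=\infty$ for large $m$. It suffices to show that $G=\{S=\infty,\ \ell_\infty\le j\}$ is null for all $m,j$. Suppose that $\mathbb Q(G)>0$.

Call $n\ge m$ a *record* if $e^{\mu n}d_n\ge e^{\mu i}d_i$ for all $m\le i\le n$. If $i$ is the last record not exceeding $n$, then $d_n\le e^{-\mu(n-i)}d_i$. Hence the sum of $d_n$ over records diverges.

Put $x_n=E[|K_n|^{1/2}1_{\{n<S\}}\mid\mathcal G_m]$. By (A3) with $s=n+1$ and $\delta=d_n$,
$$x_{n+1}\le e^{-\mu}x_n+C_m'\sqrt{d_n}.$$
At a record $n$ we have $\sqrt{d_i}\le e^{\mu(n-i)/2}\sqrt{d_n}$ for $m\le i\le n$. Iteration gives $x_n\le C''(1+|K_m|^{1/2})\sqrt{d_n}$, with $C''$ independent of $n$. Consequently, there is $R$ such that
$$\mathbb Q(G\cap\{|K_n|\le Rd_n\})\ge\mathbb Q(G)/2\quad\text{at every record }n.$$

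Represent $K$ after time $n$ as a time change of $K_n+B$, where $B$ is a Brownian motion independent of $\mathcal G_n$, on an extension if necessary. Suppose that $|K_n|\le Rd_n$. By scaling, $K_n+B$ accumulates local time $d_n$ at zero by time $d_n^2/m^3$ with conditional probability at least some $p_0=p_0(R,m)>0$. If $S>n+1$, the bracket of $K$ grows by at least $d_n^2/m^3$ on $[n,n+1]$. Thus the event
$$B_n=\{\ell_{n+1}-\ell_n\ge d_n\}\cup\{S\le n+1\}$$
satisfies $\mathbb Q(B_n\mid\mathcal G_n)\ge p_0$ on $\{|K_n|\le Rd_n\}$.

Since $\mathbb Q(G\mid\mathcal G_n)\to1_G$ in $L^1$, we get $\mathbb Q(G\cap B_n)\ge p_0\mathbb Q(G)/2-o(1)$ along records. Then
$$j\ge E[1_G\ell_\infty]\ge\sum_nd_n\mathbb Q(G\cap B_n)=\infty,$$
a contradiction. □

### A.5 Proof of Proposition 3.6

Use $\epsilon$ from (A4), so that $\epsilon_s^2=e^{s_0-s}+\int_{s_0}^se^{v-s}g_v^2dv$. On $\mathcal R_g$ there is a random $v_0$ such that $0<g_v^2\le2e^{(s-v)/2}g_s^2$ for $v_0\le v\le s$. In particular $e^{-s}/g_s^2\to0$, and dominated convergence gives $\epsilon_s/g_s\to1$. Put

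$$
z=K/\epsilon,\qquad h=\epsilon'/\epsilon=\tfrac12(g^2/\epsilon^2-1),\qquad\hat c=c\,\frac{K^2+g^2}{K^2+\epsilon^2}.
$$

Then $dz=dK/\epsilon-hz\,ds$ and $d\langle z\rangle=\hat c(1+z^2)ds$. On $\mathcal R_g$ we have $h\to0$ and $\hat c\to c_\infty$.

Let $S_m$ be the first time after $m$ at which $\hat c\notin[1/m,m]$ or $|h|>\hat c/72$. The events $\{S_m=\infty\}$ increase and cover $\mathcal R_g$. For $j\in\{0,1,2\}$, Itô's formula and (A2) show that on $[m,S_m)$

$$
\text{drift of }\epsilon^jV_p(z)\ \le\ \epsilon^j\big[3|h|V_p+\hat c(C-V_p/12)\big]\ \le\ \hat c\,\epsilon^j\big(C-V_p/24\big). \tag{A5}
$$

**(i)** We argue on $\mathcal R_g\cap\{S_m=\infty\}$ and put $I_s=\int_m^s\hat c\,\epsilon\,dv$.

First take $(j,p)=(2,1/2)$ in (A5). Since $\int^\infty\hat c\,\epsilon^2ds<\infty$, the martingale part is bounded below and converges. Hence

$$
\sup_s\epsilon_s^2V_{1/2}(z_s)<\infty,\qquad\int_m^\infty\hat c\,\epsilon^2V_{1/2}(z)ds<\infty. \tag{A6}
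$$

Next take $(j,p)=(1,1/4)$. Since $V_{1/4}^2=V_{1/2}$, the martingale part has finite bracket by (A2) and (A6). Therefore

$$
\int_m^s\hat c\,\epsilon V_{1/4}(z)dv\le24C\,I_s+O(1). \tag{A7}
$$

Now put $\chi(z)=|z|-\frac2\pi z\arctan z+\frac1\pi\log(1+z^2)$. Both $\chi/V_{1/4}$ and $\sqrt{1+z^2}\,\chi'$ are bounded. The formulas of Itô and Tanaka give

$$
d\big(\epsilon\chi(z)\big)=\chi'(z)dK+d\ell-\tfrac1\pi\hat c\,\epsilon\,ds+\tfrac1\pi h\,\epsilon\log(1+z^2)ds.
$$

The process $\epsilon\chi(z)$ is bounded by (A6). The stochastic integral converges, because its bracket is at most a constant times $\int\hat c\,\epsilon^2ds$. The last term integrates to $o(I_s)+O(1)$, by (A7) and $h/\hat c\to0$. We conclude that

$$
\ell_s=\tfrac1\pi I_s+o(I_s)+O(1).
$$

Since $\hat c\,\epsilon\sim c_\infty g$, we have $\ell_\infty<\infty$ if and only if $\int^\infty g\,ds<\infty$. This proves the test.

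In the local time scale, Brownian excursions reaching $x$ form a Poisson process of rate $1/(2|x|)$ (Revuz and Yor 1999, Chap. XII). Its strong law gives $N_s(x)\sim\ell_s/(2|x|)$ on $\{\ell_\infty=\infty\}$. By monotonicity this holds simultaneously for all $x\ne0$.

**(ii)** Taking $(j,p)=(0,1/2)$ in (A5) and arguing as for (A3), we get
$$E[V_{1/2}(z_s)1_{\{s<S_m\}}\mid\mathcal G_m]\le V_{1/2}(z_m)+24Cm^2.$$
Thus $z_s$ is tight on $\mathcal R_g$ as $s\to\infty$.

The process $y=\operatorname{arsinh}z$ has bracket $\hat c\,ds$ and drift $-(\hat c/2+h)\tanh y$. Let $(P_v)$ be the semigroup generated by $\mathcal L=\frac12\partial_y^2-\frac12\tanh(y)\partial_y$. This diffusion is positive recurrent. Its invariant density is $1/(\pi\cosh y)$, the density of $\operatorname{arsinh}\mathcal C$.

Fix $\varphi\in C_c^\infty$ with invariant mean $\bar\varphi$. Then $P_v\varphi$ is smooth, and $P_v\varphi\to\bar\varphi$ pointwise by the ergodic theorem for one-dimensional diffusions (Kallenberg 2002, Chap. 23). The drift of $\mathcal L$ is decreasing, so two solutions driven by the same noise never move apart. Hence $\|(P_v\varphi)'\|_\infty\le\|\varphi'\|_\infty$, and the convergence is locally uniform. Also $\|\mathcal LP_v\varphi\|_\infty\le\|\mathcal L\varphi\|_\infty$.

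Fix $v>0$ and put
$$\bar c=\hat c_{s-v},\qquad\Delta_s=\int_{s-v}^s(|\hat c_{s'}-\bar c|+|h_{s'}|)ds'.$$
On $[s-v,s]$, the bounded process $s'\mapsto P_{\bar c(s-s')}\varphi(y_{s'})$ has drift at most $C_\varphi(|\hat c_{s'}-\bar c|+|h_{s'}|)$ in absolute value. Stopping when the integral defining $\Delta_s$ reaches one gives

$$
\big|E[\varphi(y_s)\mid\mathcal G_{s-v}]-P_{\bar cv}\varphi(y_{s-v})\big|\le C_\varphi'\,E[\Delta_s\wedge1\mid\mathcal G_{s-v}].
$$

Let $G\subset\mathcal R_g$ be an event. Then $\Delta_s\to0$ on $G$, and $\mathbb Q(G\mid\mathcal G_{s-v})\to1_G$ in $L^1$. Multiplying by this conditional probability and taking expectations yields
$$E[1_G\varphi(y_s)]=E[1_GP_{\bar cv}\varphi(y_{s-v})]+o(1).$$
Let $s\to\infty$ and then $v\to\infty$. Tightness and $\bar c\to c_\infty>0$ give $E[1_G\varphi(y_s)]\to\mathbb Q(G)\bar\varphi$. Approximation extends this to integrable weights and bounded continuous $\varphi$. Since $\epsilon/g\to1$ on $\mathcal R_g$, the claim follows. □

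### A.6 Proof of Corollary 4.3

The target is square-integrable because $\sup_t\alpha_t$ is. Under $\mathbb Q$, the factor has drift $\kappa\theta-\tilde\kappa(t)\alpha$, where $\tilde\kappa=\kappa+\rho\sigma_\alpha\lambda-\bar\rho^2\sigma_\alpha^2\beta$. Put
$$\psi(t,s)=e^{-\int_t^s\tilde\kappa},\qquad\omega(t)=\frac{\sigma_\alpha^2}4\int_t^T\psi(s,T)ds,\qquad d=\frac{4\kappa\theta}{\sigma_\alpha^2}.$$
The process $\psi(t,T)\alpha_t$ is a time-changed squared Bessel process. Given $\alpha_t=x$, the variable $\alpha_T/\omega(t)$ is therefore noncentral chi-square, with $d$ degrees of freedom and noncentrality $\mu=\psi(t,T)x/\omega(t)$.

It follows that $H_t=\mathsf h(t,\alpha_t)+\xi_1\int_0^t\alpha_sds$, with $\mathsf h\in C^{1,2}$ for $t<T$ and $x>0$. The chi-square densities satisfy $\partial_\mu p_d(y;\mu)=-\partial_yp_{d+2}(y;\mu)$, so integration by parts gives

$$
\partial_x\mathsf h(t,x)=\psi(t,T)\,Ef'\big(\omega(t)\chi^2_{d+2}(\mu)\big)+\xi_1\int_t^T\psi(t,s)ds,\qquad\nu_t=\bar\rho\sigma_\alpha\sqrt{\alpha_t}\,\partial_x\mathsf h(t,\alpha_t).
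$$

The mean and variance of this law give $E|\omega(t)\chi^2_{d+2}(\mu)-x|=O(\sqrt\tau)$, locally uniformly in $x$.

Almost surely, $f$ is $C^2$ near $\alpha_T$. As $f'$ is bounded, $|f'(y)-f'(\alpha_T)|\le C|y-\alpha_T|$ wherever $f'(y)$ exists, with a random $C$. The paths of $\alpha$ are Hölder continuous of order $1/3$, so
$$\nu_t=\Sigma f'(\alpha_T)+O(\tau^{1/3}).$$

On $\{f'(\alpha_T)=0\}$ we have $\nu^{(n)}=O(n^{-4/3})$, and Theorem 4.1 gives (C). The event $\{f'(\alpha_T)\ne0\}$ is contained in $\mathcal R$ up to a null set, and Theorem 4.2 gives (O) and part (ii). If $f$ is constant and $\xi_1\neq0$, then $\nu_t\sim\Sigma\xi_1\tau$, and (10) gives part (iii). □
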